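# Stress Tracking in Perfect Plasticity: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Walther studied the control of the stress in quasi-static perfect plasticity through the Dirichlet data, without exterior loads. Their main result is that global minimizers are approximated by those of problems with small viscosity, small hardening, or both. We give a short, self-contained proof of this result and of the underlying convergence of the stresses. All models are written as one inclusion, and a single test function identifies the limit. We assume that the initial value of the regularized flow potential tends to zero. This follows from the compatibility condition used in the original proof, and it cannot be omitted when viscosity and hardening are both present. For the von Mises condition without hardening, the proof also covers an additional smoothing, provided that the smoothing parameter $\delta$ and the viscosity $\lambda$ satisfy $\delta^2/\lambda\to0$.

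**Key words.** Perfect plasticity, optimal control of variational inequalities, Yosida regularization, vanishing hardening

**AMS subject classifications.** 49J20, 49J40, 74C05

## 1. Introduction

The subject of this note is the stress tracking problem introduced in [9]:

$$
\tag{P}
\left\{\quad
\begin{aligned}
\min\quad & J(\sigma,\ell):=\Psi(\sigma,\ell)+\tfrac{\alpha}{2}\|\dot\ell\|^2_{L^2(\mathcal X_c)}\\
\text{s.t.}\quad & \operatorname{div}\sigma=0,\quad \mathbb A\sigma+z=\nabla^s u,\quad \dot z\in\partial I_{\mathcal K}(\sigma)\quad\text{in }\Omega,\\
& u=u_D\ \text{ on }\Gamma_D,\quad \sigma\nu=0\ \text{ on }\partial\Omega\setminus\Gamma_D,\quad \sigma(0)=\sigma_0,\\
& u_D=\mathcal G\ell+\mathfrak a,\quad \ell(0)=\ell(T)=0 .
\end{aligned}\right.
$$

Here $u$, $\sigma$ and $z$ are the displacement, the stress and the plastic strain, $\mathbb A$ is the inverse elasticity tensor, and $\mathcal K$ is the set of admissible stresses. The control $\ell$ acts through the Dirichlet data. The state system is understood as a variational inequality for the stress alone (Definition 3.1).

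In [9], the flow rule is replaced by
$$\dot z\in\partial I_{\lambda_n}(\sigma-\varepsilon_n\mathbb Bz),$$
with a Yosida parameter $\lambda_n\ge0$ and a hardening parameter $\varepsilon_n\geq 0$ that tend to zero. The main result has two parts.

- The stress exists and is unique. The regularized stresses converge to it weakly in $H^1(0,T;L^2)$, and strongly if the Dirichlet data converge strongly [9, Theorem 3.22].
- Global minimizers of the regularized problems have weak accumulation points. Each of these is a strong accumulation point and solves (P) [9, Theorem 4.11].

We prove both parts, in Theorems 3.9 and 4.2, under the assumptions of Section 2 and the condition
$$
e_n:=I_{\lambda_n}\big(\sigma_0-\varepsilon_n\mathbb Bz_n(0)\big)\to0. \tag{1.1}
$$

This condition needs a comment. In [9], the compatibility condition $e_n=0$ is assumed only when $\lambda_n=0$, and it is automatic when $\varepsilon_n=0$. The proof of [9, Lemma 3.20], however, uses it for every $n$. If $\lambda_n$ and $\varepsilon_n$ are both positive and nothing is assumed about $e_n$, both parts are false as printed (Section 5.2). Condition (1.1) covers pure viscosity and pure hardening as stated in [9], and it covers the mixed case under a weaker hypothesis than the one used there. Without it, we still obtain uniform convergence of the stresses.

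The closest earlier argument is that of [9] itself. It passes to the limit in the flow rule twice, once for varying data and once for vanishing regularization, with the help of three auxiliary lemmas. Solvability and weak continuity of the hardening model are imported from [8, Theorems 3.3 and 3.10], which rest on the theory of maximal monotone operators and a further Yosida approximation. The viscous and the smoothed models need separate Gronwall arguments. Our proof is shorter for three reasons.

1. The limit problem and all its regularizations are instances of one inclusion. One energy identity and one comparison identity serve for all of them.
2. The limit is taken once, with one explicitly chosen test function. The resulting inequality gives both the pointwise flow rule and the uniform convergence of the stresses. No semicontinuity argument or localization in time is needed for the flow rule.
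3. The hardening model is itself a problem of perfect plasticity with other data. Its solvability therefore follows from the same limit.

Apart from elementary Hilbert space theory, we use only Korn's inequality and the Picard–Lindelöf theorem.

The individual tools are classical. Constructing the stress from a viscous approximation and an energy bound goes back to [3, 6, 13], and vanishing hardening is studied in [1]. The stress problem is a sweeping process [11]; see [5] for a recent account. The energy identity is a case of the chain rule [2, Lemme 3.3]. Its use for strong convergence, as well as estimates like (3.9), are known from the theory of the stop operator [7] and from plasticity with hardening [14]. Our test function is a variant of Minty's device [10]. The change of variables behind item 3 is taken from [8], which follows Gröger [4]. The final step, from states to minimizers, is the standard one and is the same as in [9].

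Section 2 collects the assumptions. Sections 3 and 4 contain the complete proof, for the states and the controls respectively. Section 5 treats the additional smoothing and the counterexample. The optimality system of [9] is a separate result and is not discussed. Statement numbers in [9] refer to the arXiv version of January 2020.

## 2. Notation and Standing Assumptions

**Domain.** The domain $\Omega\subset\mathbb R^N$, $N\geq2$, is bounded and Lipschitz, and $\Gamma_D\subset\partial\Omega$ is closed with positive surface measure. We write $\mathbf H^1:=H^1(\Omega;\mathbb R^N)$. The space $\mathbf H^1_D$ is the closure in $\mathbf H^1$ of the smooth fields that vanish near $\Gamma_D$.

**Spaces.** Let $H:=L^2(\Omega;\mathbb R^{N\times N}_{\rm sym})$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. We abbreviate $L^2(X):=L^2(0,T;X)$, and likewise $H^1(X)$ and $C(X)$. The scalar product and norm of $L^2(H)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Integrals $\int_0^t$ are taken with respect to time. Bounded subsets of $H^1(H)$ are equicontinuous, and weak convergence in $H^1(H)$ implies weak convergence in $H$ at every time.

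**Coefficients.** The operators $\mathbb A,\mathbb B\in\mathcal L(H)$ are symmetric and coercive. We set $|v|_{\mathbb A}^2:=(\mathbb Av,v)$ and $\|v\|_{\mathbb A}^2:=\langle\mathbb Av,v\rangle$, and similarly for other such operators.

**Stresses.** The set $\mathcal K\subset H$ is closed and convex. We put
$$\mathcal E:=(\nabla^s\mathbf H^1_D)^\perp,\qquad \Sigma:=\mathcal E\cap\mathcal K,$$
and assume $\sigma_0\in\Sigma$. Korn's inequality states that $\|v\|_{\mathbf H^1}\le c\,|\nabla^sv|$ for all $v\in\mathbf H^1_D$; see [12, Chapter I]. Consequently,
$$
\nabla^s:\mathbf H^1_D\to\mathcal E^\perp\quad\text{is an isomorphism.}\tag{2.1}
$$

For a closed convex set $D\subset H$, we write $I_D$ for its indicator function and $\pi_D$ for the projection onto it. We set $I_0:=I_{\mathcal K}$ and $I_\lambda:=\frac1{2\lambda}\operatorname{dist}(\cdot,\mathcal K)^2$ for $\lambda>0$. The latter is convex and has the Lipschitz gradient $(\mathrm{id}-\pi_{\mathcal K})/\lambda$.

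**Optimization problem.** The Hilbert space $\mathcal X_c$ is compactly embedded in the Banach space $\mathcal X$. We are given $\mathcal G\in\mathcal L(\mathcal X,\mathbf H^1)$, $\mathfrak a\in H^1(\mathbf H^1)$ and $\alpha>0$. The control space is the Hilbert space
$$\mathcal U:=\{\ell\in H^1(\mathcal X_c):\ell(0)=\ell(T)=0\},\qquad\|\ell\|_{\mathcal U}:=\|\dot\ell\|_{L^2(\mathcal X_c)}.$$
The functional $\Psi:H^1(H)\times H^1(\mathcal X_c)\to\mathbb R$ is continuous, weakly lower semicontinuous and bounded from below.

**Lemma 2.1.** *Let $\{v_n\}$ and $\{d_n\}$ be bounded in $H^1(H)$, with $v_n\to0$ in $L^2(H)$ and $d_n(0)=0$. Then $v_n\to0$ in $C(H)$, and $\int_0^t(\dot v_n,d_n)\to0$ for every $t$.*

*Proof.* Averaging $|v_n(t)|^2\le|v_n(r)|^2+2\|v_n\|\|\dot v_n\|$ over $r$ gives the first claim. The second then follows from $\int_0^t(\dot v_n,d_n)=\int_0^t(v_n(t)-v_n(r),\dot d_n(r))\,dr$. ∎

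## 3. State Equation

The Dirichlet data $u_D\in H^1(\mathbf H^1)$ enter through the *input* $w:=\nabla^su_D$. We allow any $w\in H^1(H)$ as an input.

### 3.1. Definitions and Auxiliary Results

The two notions of solution are those of [9].

**Definition 3.1 (Reduced solution).** A *reduced solution* is a function $\sigma\in H^1(H)$ with $\sigma(0)=\sigma_0$ such that, for almost all $t$,
$$
\sigma(t)\in\Sigma,\qquad(\mathbb A\dot\sigma(t)-\dot w(t),\tau-\sigma(t))\ge0\quad\forall\,\tau\in\Sigma.\tag{3.1}
$$

For $\varepsilon,\lambda\ge0$, not both zero, the *regularized system* asks for $(u,\sigma,z)\in H^1(\mathbf H^1\times H\times H)$ such that, almost everywhere in time,
$$
\begin{gathered}
\sigma\in\mathcal E,\quad\mathbb A\sigma+z=\nabla^su,\quad u-u_D\in\mathbf H^1_D,\quad\dot z\in\partial I_\lambda(\sigma-\varepsilon\mathbb Bz),\\
u(0)=u_D(0),\quad\sigma(0)=\sigma_0 .
\end{gathered}\tag{3.2}
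$$

To bring both problems into one form, we define $P\in\mathcal L(H)$ by the Riesz theorem in $(\mathcal E,|\cdot|_{\mathbb A})$:
$$
\tau=Pv\quad\Longleftrightarrow\quad\tau\in\mathcal E\ \text{ and }\ \mathbb A\tau-v\in\mathcal E^\perp.\tag{3.3}
$$
Since $(Pv,v')=(Pv,\mathbb APv')$, the operator $P$ is symmetric and positive semidefinite. Moreover, $P\mathbb A\tau=\tau$ for $\tau\in\mathcal E$.

**Definition 3.2 (Models).** A *model* is a pair $(\varphi,\varepsilon)$ of one of the following types:

- **(a)** $\varphi:H\to[0,\infty)$ is convex and Fréchet differentiable with Lipschitz gradient, and $\varepsilon\ge0$;
- **(b)** $\varphi=I_{\mathcal K}$ and $\varepsilon>0$;
- **(c)** $\varphi=I_\Sigma$ and $\varepsilon=0$.

A *solution* for the input $w$ is a pair $(\sigma,z)\in H^1(H\times H)$ with
$$
\sigma=P(w-z),\qquad\dot z\in\partial\varphi(\sigma-\varepsilon\mathbb Bz)\ \text{ a.e.},\qquad z(0)=z_0:=w(0)-\mathbb A\sigma_0.\tag{3.4}
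$$
We write $s:=\sigma-\varepsilon\mathbb Bz$ and call $e:=\varphi(\sigma_0-\varepsilon\mathbb Bz_0)$ the *initial energy*.

Every solution satisfies $\sigma(0)=P\mathbb A\sigma_0=\sigma_0$. By (3.3), the relation $\sigma=P(w-z)$ implies
$$
\dot\sigma\in\mathcal E,\qquad(\dot z,\tau)=(\dot w-\mathbb A\dot\sigma,\tau)\quad\forall\,\tau\in\mathcal E.\tag{3.5}
$$

**Lemma 3.3 (Identification).** *System (3.2) is equivalent to (3.4) for the model $(I_\lambda,\varepsilon)$. The reduced solutions are exactly the stresses of the solutions of model (c).*

*Proof.* By (2.1) and (3.3), $\sigma=P(w-z)$ holds if and only if $\sigma\in\mathcal E$ and $\mathbb A\sigma+z=\nabla^su$ for some $u\in u_D+\mathbf H^1_D$. This $u$ is unique and is a bounded linear function of $(\sigma,z,u_D)$. The initial conditions in (3.2) give $z(0)=z_0$. Conversely, $z(0)=z_0$ gives $\sigma(0)=\sigma_0$ and then $u(0)=u_D(0)$.

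For model (c), (3.5) turns the inclusion into (3.1). Conversely, a reduced solution $\sigma$ solves model (c) together with $z:=w-\mathbb A\sigma$. ∎

From here through Corollary 3.8, $H$ may be any Hilbert space and $\mathcal E$ any closed subspace. We shall use this freedom once.

**Lemma 3.4 (Energy identity).** *Every solution of a model satisfies, for all $t$,*
$$
\int_0^t\big(|\dot\sigma|_{\mathbb A}^2+\varepsilon|\dot z|_{\mathbb B}^2\big)+\varphi(s(t))=e+\int_0^t(\dot w,\dot\sigma),\tag{3.6}
$$
*and hence*
$$
\int_0^t\big(\tfrac12|\dot\sigma|_{\mathbb A}^2+\varepsilon|\dot z|_{\mathbb B}^2\big)+\varphi(s(t))\le e+\tfrac12\|\dot w\|_{\mathbb A^{-1}}^2.\tag{3.7}
$$

*Proof.* We claim that $\varphi(s(t))-e=\int_0^t(\dot z,\dot s)$. For type (a), this is the ordinary chain rule. If $\varphi=I_D$, then $s(t)\in D$ for all $t$ by continuity, so the left side vanishes. For almost every $t$, the function $r\mapsto(\dot z(t),s(r))$ is maximal and differentiable at $r=t$, so the integrand vanishes too.

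By (3.5), $(\dot z,\dot s)=(\dot w,\dot\sigma)-|\dot\sigma|^2_{\mathbb A}-\varepsilon|\dot z|^2_{\mathbb B}$. This gives (3.6), and Young's inequality gives (3.7). ∎

**Lemma 3.5 (Comparison).** *For $i=1,2$, let $w_i,z_i\in H^1(H)$ and $\sigma_i=P(w_i-z_i)$, with $\sigma_i(0)=\sigma_0$. Then $d:=\sigma_1-\sigma_2$ satisfies*
$$
\tfrac12|d(t)|_{\mathbb A}^2+\int_0^t(\dot z_1-\dot z_2,d)=\int_0^t(\dot w_1-\dot w_2,d).\tag{3.8}
$$
*If both pairs $(\sigma_i,z_i)$ solve the same model, then*
$$
|d(t)|_{\mathbb A}^2+\varepsilon|z_1(t)-z_2(t)|_{\mathbb B}^2\le\varepsilon|w_1(0)-w_2(0)|_{\mathbb B}^2+2\int_0^t(\dot w_1-\dot w_2,d).\tag{3.9}
$$
*In particular, the input determines $\sigma$. For types (a) and (b), it also determines $z$.*

*Proof.* Subtract the two identities (3.5), take $\tau=d$ and integrate. This gives (3.8). Monotonicity of $\partial\varphi$ yields $(\dot z_1-\dot z_2,d)\ge\frac\varepsilon2\frac{d}{dt}|z_1-z_2|^2_{\mathbb B}$, and (3.9) follows. Uniqueness is read off from (3.9), using $\dot z=\nabla\varphi(\sigma)$ for type (a) with $\varepsilon=0$. ∎

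### 3.2. Regularization and Existence

**Definition 3.6 (Vanishing sequences).** A sequence of models $(\varphi_n,\varepsilon_n)$ is *vanishing* if $\varepsilon_n\to0$ and there are nonnegative numbers $\lambda_n\to0$ and $\kappa_n\to0$ such that
$$\varphi_n\ge I_{\lambda_n}\ \text{ on }H,\qquad\varphi_n\le\kappa_n\ \text{ on }\Sigma.$$

The regularizations of [9] are the case $\varphi_n=I_{\lambda_n}$, $\kappa_n=0$. The numbers $\kappa_n$ matter only in Section 5.1. The next proposition is the core of the proof.

**Proposition 3.7 (Passage to the limit).** *Let $(\varphi_n,\varepsilon_n)$ be a vanishing sequence of models. Let $w_n\rightharpoonup w$ in $H^1(H)$ and $w_n\to w$ in $L^2(H)$. Suppose that $(\sigma_n,z_n)$ are corresponding solutions with bounded initial energies $e_n$. Then there is a unique reduced solution $\sigma$ for the input $w$, and*
$$\sigma_n\rightharpoonup\sigma\ \text{ in }H^1(H),\qquad\sigma_n\to\sigma\ \text{ in }C(H).$$
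*If moreover $e_n\to0$ and $w_n\to w$ in $H^1(H)$, then $\sigma_n\to\sigma$ in $H^1(H)$.*

*Proof.* **Step 1: An admissible weak limit.** The values $z_n(0)$ are bounded. By (3.7), $\sigma_n$ and $\sqrt{\varepsilon_n}\,z_n$ are therefore bounded in $H^1(H)$, and $\varphi_n(s_n(t))\le M$ with $M$ independent of $n$ and $t$. Pass to a subsequence with $\sigma_n\rightharpoonup\sigma$ in $H^1(H)$. For every $t$,
$$s_n(t)\rightharpoonup\sigma(t),\qquad|s_n(t)-\pi_{\mathcal K}s_n(t)|^2\le2\lambda_nM\to0.$$
Since $\mathcal K$ and $\mathcal E$ are weakly closed, $\sigma(t)\in\Sigma$. Also $\sigma(0)=\sigma_0$.

**Step 2: The test function.** Put
$$z:=w-\mathbb A\sigma,\qquad\tau:=\pi_\Sigma(\sigma+\dot z)\in L^2(H),\qquad d_n:=\sigma_n-\sigma.$$
Then $\sigma=P(w-z)$, and (3.1) is equivalent to $\tau=\sigma$ almost everywhere. As $\sigma(t)\in\Sigma$, the projection inequality $(\sigma+\dot z-\tau,\sigma-\tau)\le0$ gives
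$$
|\tau-\sigma|^2\le(\dot z,\tau-\sigma).\tag{3.10}
$$
The regularized flow rule gives $(\dot z_n,\tau-s_n)\le\varphi_n(\tau)-\varphi_n(s_n)\le\kappa_n$, that is,
$$(\dot z_n,d_n)\ge(\dot z_n,\tau-\sigma)+\tfrac{\varepsilon_n}2\tfrac{d}{dt}|z_n|^2_{\mathbb B}-\kappa_n.$$
Inserting this into (3.8), we obtain
$$
\tfrac12|d_n(t)|^2_{\mathbb A}+\int_0^t(\dot z_n,\tau-\sigma)\le\int_0^t(\dot w_n-\dot w,d_n)+\int_0^t(\dot z,d_n)+\tfrac{\varepsilon_n}2|z_n(0)|^2_{\mathbb B}+T\kappa_n.
$$

The right side tends to zero, by Lemma 2.1 and because $d_n\rightharpoonup0$. Since $\tau-\sigma\in\mathcal E$, (3.5) allows us to replace $\dot z_n$ on the left by $\dot w_n-\mathbb A\dot\sigma_n$, which converges weakly to $\dot z$ in $L^2(H)$. With (3.10), we arrive at
$$
\limsup_{n\to\infty}\tfrac12|d_n(t)|^2_{\mathbb A}+\int_0^t|\tau-\sigma|^2\le0\qquad\text{for all }t.
$$
Thus $\tau=\sigma$, so $\sigma$ is a reduced solution. Also $d_n\to0$ pointwise, and hence uniformly by equicontinuity. The reduced solution is unique by Lemmas 3.3 and 3.5, so the whole sequence converges.

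**Step 3: Strong convergence.** Identity (3.6) gives $\|\dot\sigma_n\|_{\mathbb A}^2\le e_n+\langle\dot w_n,\dot\sigma_n\rangle$. Applied to model (c), it gives $\|\dot\sigma\|^2_{\mathbb A}=\langle\dot w,\dot\sigma\rangle$. Under the additional hypotheses, therefore,
$$
\|\dot\sigma_n-\dot\sigma\|^2_{\mathbb A}\le e_n+\langle\dot w_n-2\mathbb A\dot\sigma,\dot\sigma_n\rangle+\|\dot\sigma\|^2_{\mathbb A}\;\longrightarrow\;\langle\dot w,\dot\sigma\rangle-\|\dot\sigma\|^2_{\mathbb A}=0.\qquad∎
$$

**Corollary 3.8 (Solvability).** *Every model has a solution for every input with $e<\infty$.*

*Proof.* Put $Q:=P+\varepsilon\mathbb B$, so that $s=Pw-Qz$.

For type (a), (3.4) is the ordinary differential equation $\dot z=\nabla\varphi(Pw-Qz)$. Its right side is continuous in $t$ and globally Lipschitz in $z$, uniformly in $t$. The Picard–Lindelöf theorem gives a solution on $[0,T]$.

For type (c), apply Proposition 3.7 to the models $(I_{1/n},0)$, which are of type (a), with $w_n=w$ and $e_n=0$.

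For type (b), $Q$ is symmetric and coercive, and $e<\infty$ means that $s_0:=Pw(0)-Qz_0\in\mathcal K$. The case just proved provides a reduced solution $s$ for the data
$$(H,\ Q^{-1},\ Q^{-1}Pw,\ s_0)\quad\text{in place of}\quad(\mathcal E,\ \mathbb A,\ w,\ \sigma_0).$$
Set $z:=Q^{-1}(Pw-s)$. Then $z(0)=z_0$, and (3.1) for these data reads $\dot z\in\partial I_{\mathcal K}(s)$. ∎

We now return to the plasticity system.

**Theorem 3.9 (Existence and approximation of the stress).** *For every $u_D\in H^1(\mathbf H^1)$ there is a unique reduced solution $\sigma$.*

*Let $u_{D,n}\rightharpoonup u_D$ in $H^1(\mathbf H^1)$ and $u_{D,n}\to u_D$ in $L^2(\mathbf H^1)$. Let $(\varepsilon_n,\lambda_n)\in[0,\infty)^2\setminus\{0\}$ tend to zero, and assume that*
$$e_n=I_{\lambda_n}\big(\sigma_0-\varepsilon_n\mathbb B(\nabla^su_{D,n}(0)-\mathbb A\sigma_0)\big)$$
*is finite for every $n$. Then (3.2) with the data $(\varepsilon_n,\lambda_n,u_{D,n})$ has a unique solution $(u_n,\sigma_n,z_n)$, and the following hold.*

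1. *$\sigma_n\to\sigma$ in $C(H)$.*
2. *If $\{e_n\}$ is bounded, then $\sigma_n\rightharpoonup\sigma$ in $H^1(H)$.*
3. *If $e_n\to0$ and $u_{D,n}\to u_D$ in $H^1(\mathbf H^1)$, then $\sigma_n\to\sigma$ in $H^1(H)$.*

*Proof.* Existence and uniqueness follow from Lemmas 3.3 and 3.5 and Corollary 3.8. Assertions 2 and 3 are contained in Proposition 3.7.

For assertion 1, let $\tilde\sigma_n$ be the stress for the shifted input $w_n-z_n(0)$, where $w_n=\nabla^su_{D,n}$. Its initial energy is $I_{\lambda_n}(\sigma_0)=0$. The shifts converge by Lemma 2.1, and a constant shift does not change (3.1). Hence Proposition 3.7 gives $\tilde\sigma_n\to\sigma$ in $C(H)$. By (3.9), $|\sigma_n(t)-\tilde\sigma_n(t)|^2_{\mathbb A}\le\varepsilon_n|z_n(0)|^2_{\mathbb B}\to0$ uniformly in $t$. ∎

**Remark 3.10.** Finiteness of $e_n$ is precisely condition (3.5) of [9], imposed when $\lambda_n=0$. In that case it is necessary for solvability and means $e_n=0$. For $\lambda_n>0$ we have $e_n\le\varepsilon_n^2|\mathbb Bz_n(0)|^2/(2\lambda_n)$. Thus $\varepsilon_n^2=o(\lambda_n)$ implies (1.1) without any compatibility.

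## 4. Existence and Approximation of Optimal Controls

A control $\ell\in\mathcal U$ produces the input $w_\ell:=\nabla^s(\mathcal G\ell+\mathfrak a)$. Since $w_\ell(0)=\nabla^s\mathfrak a(0)$, the initial energy of a model does not depend on $\ell$. Moreover,
$$
\ell_n\rightharpoonup\ell\ \text{ in }\mathcal U\quad\Longrightarrow\quad w_{\ell_n}\rightharpoonup w_\ell\ \text{ in }H^1(H)\ \text{ and }\ w_{\ell_n}\to w_\ell\ \text{ in }L^2(H).\tag{4.1}
$$
Indeed, $\ell_n(t)\rightharpoonup\ell(t)$ in $\mathcal X_c$, so $\ell_n(t)\to\ell(t)$ in $\mathcal X$ by compactness. Dominated convergence then applies.

Each model with finite initial energy defines a control-to-stress map $\mathcal U\to H^1(H)$. We denote it by $\mathcal S$ for model (c), and by $\mathcal S_n$ for a model $(\varphi_n,\varepsilon_n)$. Problem (P) and its regularizations are
$$
\text{(P)}\quad\min_{\ell\in\mathcal U}J(\mathcal S(\ell),\ell),\qquad\qquad(\mathrm P_n)\quad\min_{\ell\in\mathcal U}J(\mathcal S_n(\ell),\ell).
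$$

### 4.1. Existence of Optimal Controls

**Theorem 4.1 (Existence of minimizers).** *For every model with finite initial energy, the associated control problem has a global minimizer. In particular, (P) has one.*

*Proof.* Since $\Psi$ is bounded from below, a minimizing sequence is bounded in $\mathcal U$. We may thus assume $\ell_k\rightharpoonup\ell$. The stresses $\sigma_k$ are bounded in $H^1(H)$ by (3.7). By (3.9), (4.1) and Lemma 2.1, they converge pointwise to the stress $\sigma$ belonging to $\ell$. Hence $\sigma_k\rightharpoonup\sigma$ in $H^1(H)$, and weak lower semicontinuity of $J$ shows that $\ell$ is optimal. ∎

### 4.2. Convergence of Global Minimizers

**Theorem 4.2 (Approximation of global minimizers).** *Let $(\varphi_n,\varepsilon_n)$ be a vanishing sequence of models with finite initial energies $e_n\to0$. This includes the models $(I_{\lambda_n},\varepsilon_n)$ of Theorem 3.9 under (1.1). Let $\ell_n$ be a global minimizer of $(\mathrm P_n)$.*

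*Then $\{\ell_n\}$ has a weak accumulation point in $\mathcal U$, and every such point $\bar\ell$ is a global minimizer of (P). Along any subsequence converging weakly to $\bar\ell$, we have $\ell_n\to\bar\ell$ in $\mathcal U$ and $\mathcal S_n(\ell_n)\to\mathcal S(\bar\ell)$ in $H^1(H)$.*

*Proof.* For fixed $\ell\in\mathcal U$, Proposition 3.7 gives $\mathcal S_n(\ell)\to\mathcal S(\ell)$ in $H^1(H)$. By optimality of $\ell_n$ and continuity of $J$,
$$
\limsup_{n\to\infty}J(\mathcal S_n(\ell_n),\ell_n)\le J(\mathcal S(\ell),\ell)\qquad\forall\,\ell\in\mathcal U.\tag{4.2}
$$
As $\Psi$ is bounded from below, $\{\ell_n\}$ is bounded and has a weak accumulation point.

Let $\ell_n\rightharpoonup\bar\ell$ along a subsequence. By (4.1) and Proposition 3.7, $\mathcal S_n(\ell_n)\rightharpoonup\mathcal S(\bar\ell)$ in $H^1(H)$, so
$$
\Psi(\mathcal S(\bar\ell),\bar\ell)\le\liminf_{n\to\infty}\Psi(\mathcal S_n(\ell_n),\ell_n).\tag{4.3}
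$$
Together with (4.2) and the weak lower semicontinuity of the norm, this shows that $\bar\ell$ solves (P).

Finally, (4.2) with $\ell=\bar\ell$ and (4.3) give $\limsup\|\ell_n\|_{\mathcal U}\le\|\bar\ell\|_{\mathcal U}$. Hence $\ell_n\to\bar\ell$ in $\mathcal U$. Proposition 3.7 then yields the strong convergence of the stresses. ∎

**Remark 4.3.** The proofs remain valid if the Tikhonov term is not squared, as in some displays of [9]. We read the initial condition in [9, Assumption 4.6] as condition (3.5) there with $u_{D,n}(0)=\mathfrak a(0)$. This is what the solvability of the state equation requires.

## 5. Two Examples

Both examples use the von Mises set
$$\mathcal K=\{\tau\in H:|\tau^D|_F\le\gamma\ \text{ a.e. in }\Omega\},$$
where $\tau^D$ is the deviator, $|\cdot|_F$ the Frobenius norm, and $\gamma>0$.

### 5.1. The Smoothed Flow Rule

For $\delta\in(0,1)$, let $m_\delta(r):=(r+\delta)^2/(4\delta)$ if $|r|<\delta$, and $m_\delta(r):=\max\{0,r\}$ otherwise. To obtain a differentiable problem, [9] uses the flow rule
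$$
\dot z=\frac1\lambda\,m_\delta\Big(1-\frac\gamma{|\sigma^D|_F}\Big)\sigma^D,\tag{5.1}
$$
with right side zero where $\sigma^D=0$. Convergence of minimizers is shown in [9, Proposition 5.3] under the coupling $\delta=o(\lambda^2\exp(-cT/\lambda))$, with $c=\|P\|_{\mathcal L(H)}$. Theorem 4.2 needs much less.

**Corollary 5.1.** *Let $\varepsilon_n=0$, $0<\lambda_n\to0$, $\delta_n\in(0,1)$ and $\delta_n^2/\lambda_n\to0$. Then the conclusions of Theorem 4.2 hold for the control problems governed by (5.1) with the parameters $(\lambda_n,\delta_n)$.*

*Proof.* Put $g(r):=\frac r\lambda m_\delta(1-\gamma/r)$ for $r>0$ and $g(0):=0$. This function is nonnegative, nondecreasing and Lipschitz. Therefore
$$\varphi(\tau):=\int_\Omega\int_0^{|\tau^D(x)|_F}g(r)\,dr\,dx$$
is of type (a), and its gradient at $\sigma$ is the right side of (5.1).

From $g(r)\ge\max\{0,r-\gamma\}/\lambda$ we get $\varphi\ge I_\lambda$. Furthermore, $g$ vanishes on $[0,\gamma/(1+\delta)]$ and $g(\gamma)=\gamma\delta/(4\lambda)$. Hence
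$$\varphi\le\kappa:=\frac{|\Omega|\gamma^2\delta^2}{4\lambda}\quad\text{on }\mathcal K.$$
The sequence of models is thus vanishing, and $e_n\le\kappa_n\to0$. ∎

### 5.2. The Condition on the Initial Energy

Let $\Omega$ be a ball, $\Gamma_D=\partial\Omega$, $\mathbb A=\mathbb B=\mathrm{id}$, $\gamma=1$ and $u_{D,n}=u_D=0$. Let $\sigma_0$ be a constant trace-free tensor with $|\sigma_0|_F=1$. The reduced solution is $\sigma\equiv\sigma_0$.

For $\varepsilon_n,\lambda_n>0$, all hypotheses printed in [9, Theorem 3.22] hold. Substitution shows that (3.2) is solved by
$$
u_n=0,\qquad\sigma_n(t)=-z_n(t)=\frac{1+\varepsilon_n\exp(-(1+\varepsilon_n)t/\lambda_n)}{1+\varepsilon_n}\,\sigma_0.
$$
Consequently,
$$
e_n=\frac{|\Omega|\,\varepsilon_n^2}{2\lambda_n},\qquad\|\dot\sigma_n\|^2=\frac{1-\exp(-2(1+\varepsilon_n)T/\lambda_n)}{1+\varepsilon_n}\,e_n.
$$
In this example, $\sigma_n$ converges weakly in $H^1(H)$ if and only if $\{e_n\}$ is bounded, and strongly if and only if $e_n\to0$. Neither condition on $e_n$ can therefore be removed from Theorem 3.9.

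For the control problem, take in addition $\lambda_n=\varepsilon_n^3$, $\mathcal X_c=\mathcal X=\mathbb R$, $\mathcal G=0$, $\mathfrak a=0$ and
$$\Psi(\sigma,\ell):=\|\dot\sigma\|^2\,\|\ell-1\|^2_{L^2(0,T)}.$$
This functional is nonnegative, continuous and weakly lower semicontinuous. Problem $(\mathrm P_n)$ consists in minimizing
$$c_n\|\ell-1\|^2_{L^2(0,T)}+\tfrac\alpha2\|\ell\|^2_{\mathcal U},\qquad c_n:=\|\dot\sigma_n\|^2\to\infty.$$
Since $\mathcal U$ is dense in $L^2(0,T)$, its minimizers converge to the constant $1$ in $L^2(0,T)$. As $1\notin\mathcal U$, they have no weak accumulation point in $\mathcal U$. Hence the hypothesis $e_n\to0$ cannot be removed from Theorem 4.2 either.
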